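\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newenvironment{prf}[1][Proof]{\par\noindent{\bf #1:~~}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A tight quadratic gap between linear and non-linear codes of dimension two with restricted error sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much linearity can increase the alphabet size of a code that handles a prescribed collection of erasure or error patterns. We consider messages of two symbols. When the decoding sets also have size two, the answer is governed by the chromatic number of a universal graph $G_{q,2}$, for which the known bounds were linear and quadratic in $q$. We prove that this chromatic number is $(1/2+o(1))q^2$. Hence some graphs admit a non-linear code over $q$ symbols, while their linear codes need a field of size $(1/2+o(1))q^2$. No graph has an asymptotically larger gap. The result carries over to error correction. For patterns of unrestricted sizes, a short additional argument gives the exact worst-case field size, again for two-symbol messages.
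\end{abstract}

\section{Introduction}

A code that must withstand only certain patterns of errors can often use a much smaller alphabet than an MDS code. Gonen, Langberg, and Sprintson~\cite{GLS21} describe such patterns by a hypergraph and connect the resulting problem to erasure codes with prescribed decoding sets~\cite{GHLS20}. They deduce that linear codes are not always optimal. For dimension $k=2$, an example credited to Lehman and Lehman has a non-linear code over $3$ symbols but no linear code over fewer than $5$. They leave open the problem of finding graphs with a larger gap.

For graphs, this is a question about the chromatic number of the graph $G_{q,2}$ of orthogonal balanced functions. Up to duplication of vertices, $G_{q,2}$ is the qualitative independence graph $QI(q^2,q)$. It is known that $\chi(G_{q,2})\le\binom{q+1}{2}$, and that $\chi(G_{q,2})\ge q+1$ for prime powers $q$~\cite{M05,GHLS20}. Cai et al.~\cite{CCESW} use $q$-analogs of Kneser graphs to obtain unbounded additive gaps. They also show that vector linear codes gain at most a constant factor in this setting. Gonen, Haviv, Langberg, and Sprintson~\cite{GHLS20} ask for the asymptotic behavior of $\chi(G_{q,2})$. They prove a quadratic lower bound for colorings whose classes lie in {\em canonical} independent sets. To our knowledge, no superlinear lower bound was known for general colorings.

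In this work we prove that
\[
\chi(G_{q,2})=\left(\tfrac12+o(1)\right)q^2 \qquad (q\to\infty).
\]
For $k=2$, this determines the largest gap on graphs, including its leading constant. We do not determine whether $\chi(G_{q,2})$ equals $\binom{q+1}{2}$ exactly.

Bounds on the size of independent sets cannot give this result, since the fractional chromatic number of $G_{q,2}$ is at most $q+1$~\cite{M05}. Instead, we examine a coloring under a sequence of distributions, each designed to avoid the structure found in earlier color classes. One step uses the spread approximation method of Kupavskii and Zakharov~\cite{KZ}, which builds on~\cite{ALWZ,FKNP}. Kupavskii~\cite{K23} applied that method to partitions with sufficiently many parts of a given size. Here it handles only a small fraction of the messages. The rest are handled by a spectral argument.

The paper is organized as follows. Section~\ref{sec:pre} describes the model and our tools. Section~\ref{sec:bounds} settles the easier case of unrestricted decoding sets and states the main theorem. Section~\ref{sec:avoid} constructs the distributions, and Section~\ref{sec:edge} finds edges between families that are dense under them. Section~\ref{sec:main} proves the main theorem and transfers it to errors.

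\section{Model and Preliminaries}\label{sec:pre}

\subsection{Codes with predefined decoding sets and error sets.}

\begin{definition}[The $q_k$ and $p_k$ parameters \cite{GHLS20,GLS21}]
Let $G=([n],E)$ be a hypergraph. An encoder $C:F^k\to F^n$ is {\em good for erasures} if the restriction of $C(m)$ to any edge determines $m$. It is {\em good for errors} if one decoder recovers $m$ from every word that differs from $C(m)$ only inside some edge. The smallest sizes $|F|\ge2$ admitting such encoders are $q_k(G)$ and $p_k(G)$, respectively. Requiring $F$ to be a field and the encoder to be linear gives $q_{k,lin}(G)$ and $p_{k,lin}(G)$.
\end{definition}

As usual for linear codes, the error decoder need not be a linear map.

\begin{theorem}[Errors and erasures, Proposition 5 and Theorem 3 of \cite{GLS21}]\label{thm:GLS}
(a) An encoder is good for errors on $([n],E)$ if and only if it is good for erasures with the decoding sets $[n]\setminus(e_1\cup e_2)$, where $e_1,e_2\in E$.

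(b) Let $G=([n],E)$ satisfy $n\ge2k$ and $q_k(G)<\infty$. Form $G^{\tt err}$ by adding a set $U$ of $n-k$ vertices and taking as edges $U$ and all sets $[n]\setminus e$ with $e\in E$. Then $p_k(G^{\tt err})=q_k(G)$ and $p_{k,lin}(G^{\tt err})=q_{k,lin}(G)$.
\end{theorem}

From now on $k=2$. Let $\chi_2(G)$ be the fewest colors in a vertex coloring with no monochromatic edge. For graphs this is $\chi(G)$. Let $[x]_{pp}$ be the least prime power that is at least $x$.

Let $\M$ be a set of $q^2$ messages, which we call {\em points}. A {\em pair} is a set of two points. A map $f:\M\to[q]$ {\em collides} on the pair $\{x,y\}$ if $f(x)=f(y)$. It is {\em balanced} if it uses every symbol $q$ times. The elements of $[q]^2$ are {\em cells}, and the cell $(a,b)$ lies in row $a$ and column $b$.

\begin{definition}[The graph $G_{q,2}$ \cite{GHLS20}]
The vertices of $G_{q,2}$ are the balanced maps $\M\to[q]$. Two maps $f,g$ are adjacent if $x\mapsto(f(x),g(x))$ is a bijection from points to cells.
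\end{definition}

Encoding $x$ as $(f(x))_f$ shows that $q_2(G_{q,2})\le q$.

\subsection{Conventions and tools.}

In asymptotic statements, $q$ is sufficiently large. Implied constants may depend on other constants, but not on $q$. A probability is {\em negligible} if it is $q^{-\omega(1)}$. The complementary event then holds {\em with overwhelming probability} (w.o.p.). We freely use the Chernoff--Hoeffding bounds, with or without replacement, and union bounds over polynomially many events. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_2$ is the second largest singular value. The {\em maximal correlation} of random variables $X,Y$ is the supremum of $\E[\varphi(X)\psi(Y)]$ over functions of mean zero and variance one.

\begin{theorem}[Spread measures, \cite{FKNP}]\label{thm:spread}
There is an absolute constant $c$ with the following property. Let $Y$ be a random subset of a finite set, with $|Y|\le m$, where $m\ge2$. Suppose that $\Pr[Y'\subseteq Y]\le\prod_{e\in Y'}w_e$ for all $Y'$. Then a set that includes each $e$ independently with probability $\min(1,cw_e\log m)$ contains a possible value of $Y$ with probability at least $0.9$.
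\end{theorem}

For equal weights, this is the standard binomial form of~\cite[Theorem 1.6]{FKNP}. The general case reduces to it. Let $w$ be the least positive weight, split each $e$ into $\lceil w_e/w\rceil$ copies, and replace each element of $Y$ by an independent uniform copy.

\section{Bounds on the Alphabet Size}\label{sec:bounds}

The following argument appears for graphs in~\cite{GHLS20}.

\begin{proposition}[Linear codes and colorings]\label{prop:upper}
If a hypergraph $G$ has an edge and $q_2(G)\le q$, then
\[
q_{2,lin}(G)=[\chi_2(G)-1]_{pp}\qquad\text{and}\qquad \chi_2(G)\le\tbinom{q+1}{2}.
\]
\end{proposition}

\begin{prf}
A linear code assigns a vector of $F^2$ to each vertex so that every edge spans $F^2$. We may take all vectors nonzero. Such a code is a coloring by the $|F|+1$ directions with no monochromatic edge. For the second claim, take a code over $q_2(G)$ symbols and fix $q_2(G)+1$ messages. Color each coordinate by a pair of these messages on which it collides. A monochromatic edge could not distinguish that pair.
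\end{prf}

If decoding sets may be large, this bound is easily attained.

\begin{proposition}[Decoding sets of unrestricted size]\label{prop:easy}
For every $q\ge2$ there is a hypergraph $G$ with $q_2(G)\le q$ and $\chi_2(G)=\binom{q+1}{2}$.
\end{proposition}

\begin{prf}
Take all maps $\M\to[q]$ as vertices, and all sets of maps with no common collision as edges. Evaluation gives $q_2(G)\le q$. In a valid coloring, each color class has a common collision. Choose one for each class. If there are fewer than $\binom{q+1}{2}$ classes, the chosen pairs form a graph on $\M$ with no subgraph of minimum degree at least $q$. This graph has a proper coloring $f:\M\to[q]$, and $f$ belongs to no class, a contradiction.
\end{prf}

An independent set of $G_{q,2}$ need not have a common collision, so this argument does not apply to graphs. Our main theorem shows that its conclusion nevertheless holds asymptotically.

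\begin{theorem}[The gap for graphs]\label{thm:main}
As $q\to\infty$ through the integers, $\chi(G_{q,2})=(\frac12+o(1))q^2$. Consequently,
\[
q_2(G_{q,2})\le q\qquad\text{and}\qquad q_{2,lin}(G_{q,2})=\left(\tfrac12+o(1)\right)q^2 .
\]
\end{theorem}

For the proof, fix $0<\eps<1/4$ and put
\[
t=\lfloor q^{1/1000}\rfloor,\quad D=t^3,\quad d_0=10^4,\quad K=t^{1/(20d_0)},\quad R=t^{1/4},\quad \eta=K^3/t,\quad \kappa=3/\eps .
\]
Partition $[q]$ into sets $I_1,\dots,I_D$ whose sizes differ by at most one, and let $I_0=[q]$. Let $u_i$ be the uniform distribution on $I_i$, viewed as a function on $[q]$.

\section{Avoiding Collisions}\label{sec:avoid}

\begin{definition}[Schemes]
A {\em scheme} $\Sigma=(S,H)$ consists of a graph $S$ on $\M$ with at most $(\frac12-\eps)q^2$ edges and an ordered set $H$ of at most $q^2/t^2$ points. The set $H$ must contain every point of degree greater than $D/8$. Each point of $H$ must have at most $(1-\eps)q$ earlier neighbors in $H$. A point is {\em free} if it is isolated in $S$ and lies outside $H$. A scheme $\Sigma'$ {\em extends} $\Sigma$ if every $\Sigma'$-free point is $\Sigma$-free.
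\end{definition}

Every scheme has at least $\eps q^2$ free points. We associate a random map $f$ with it. First choose $h:\M\to[D]$ with independent values, where $\Pr[h(x)=i]=|I_i|/q$. Let $B$ be the set of points outside $H$ that share their $h$-value with a neighbor. Points outside $H\cup B$ that are not free are {\em ordinary}. Put $\ell(x)=h(x)$ if $x$ is ordinary or in $H$, and put $\ell(x)=0$ otherwise. Now assign symbols as follows.
\begin{enumerate}
\item In order, each $x\in H$ receives a uniform symbol among those of $I_{h(x)}$ not given to an earlier neighbor.
\item In a fixed order, each $x\in B$ receives a uniform symbol among those that are not given to an earlier neighbor and lie outside $I_{h(y)}$ for every neighbor $y$. There are at least $q/2$ choices.
\item Each ordinary point $x$ receives an independent uniform symbol of $I_{h(x)}$.
\item The free points receive a uniformly random completion to a balanced map.
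\end{enumerate}
The process {\em fails} if a point in step 1 has fewer than $\eps|I_{h(x)}|/2$ choices, or if step 4 is impossible. In that case each remaining point $x$ receives an independent symbol with law $u_{\ell(x)}$. If the process does not fail, then $f$ is a vertex of $G_{q,2}$ with no collision in $S$.

Let $\mu_\Sigma$ be the law of $f$, and let $\mu_{\Sigma,h}$ be its law given $h$. For every $X\subseteq\M$ and all symbols $a_x$,
\begin{equation}\label{eq:spread}
\mu_{\Sigma,h}\big(f(x)=a_x\text{ for all }x\in X\big)\le\prod_{x\in X}\kappa\,u_{\ell(x)}(a_x).
\end{equation}
In steps 1--3 this holds one point at a time. In step 4 there are $N\ge\eps q^2$ free points, and $r$ of them take prescribed values with probability at most $q^r(N-r)!/N!\le(eq/N)^r$.

A forest of $r$ pairs spans $v\le2r$ points and has $v-r$ components. By \eqref{eq:spread}, the probability that $f$ collides on all its pairs is at most
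\begin{equation}\label{eq:forest}
q^{v-r}(2\kappa D/q)^v\le(4\kappa^2D^2/q)^r .
\end{equation}
Note also that any $r^2$ pairs contain a forest of $r$ pairs.

\begin{lem}[The process succeeds]\label{lem:success}
W.o.p.\ over $h$ and $f$, we have $|B|\le q^2/t^2$, the process does not fail, and every symbol is given to at least $\eps q$ free points.
\end{lem}

\begin{prf}
Given $h$ on $H$, the mean of $|B|$ is at most $2q^2/D$. Changing one other value of $h$ changes $|B|$ by at most $D$. The bounded differences inequality gives the first claim.

For $x\in H$, given $h(x)$, the number of earlier neighbors with the same $h$-value is binomial with mean at most $(1-\eps)|I_{h(x)}|$. So step 1 succeeds w.o.p.

Fix a symbol $a$. The number of ordinary points that receive it is dominated by a binomial variable with at most $(1-2\eps)q^2$ trials and success probability $1/q$. W.o.p.\ $\sum_{x\in H\cup B}u_{\ell(x)}(a)=O(q/t^2)$. Each $x\in H\cup B$ receives $a$ with conditional probability at most $\kappa u_{\ell(x)}(a)$. Thus w.o.p.\ steps 1--3 use $a$ at most $(1-\eps)q$ times.
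\end{prf}

Let $\F$ be a family of maps, considered under a measure $\mu$. A pair is {\em $\gamma$-popular} in $\F$ if a map drawn from $\mu$ conditioned on $\F$ collides on it with probability at least $\gamma$.

\begin{lem}[Few popular pairs]\label{lem:popular}
For constants $\alpha,\gamma>0$ there is a constant $M(\alpha,\gamma)\ge1$ such that, under $\mu_\Sigma$ or $\mu_{\Sigma,h}$, every family of measure at least $q^{-\alpha}$ has at most $M(\alpha,\gamma)$ pairs that are $\gamma$-popular.
\end{lem}

\begin{prf}
Take an integer $r>2\alpha$ and let $M=\lceil2r^2/\gamma\rceil$. Among $M$ popular pairs, a random member of the family has at least $2r^2$ collisions on average. By \eqref{eq:forest}, it has $r^2$ or more with probability $o(1)$. The average is therefore at most $r^2+o(1)$, a contradiction.
\end{prf}

The next lemma forbids double collisions at almost no cost in the size of $S$. It is responsible for the sharp constant in Theorem~\ref{thm:main}.

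\begin{lem}[Avoiding double collisions]\label{lem:double}
Let $M$ be a constant. Let $S_0$ be a set of at most $(\frac12-2\eps)q^2$ pairs, and let $X_1,\dots,X_m$, with $m\le q^2$, be sets of at most $M$ points. There is a scheme $\Sigma$ such that, with $\mu_\Sigma$-probability $\Omega(1)$, the map $f$ is balanced, has no collision in $S_0$, and has at most one collision inside each $X_i$. Enlarging $S_0$ or the sets $X_i$ within these bounds yields a scheme that extends $\Sigma$.
\end{lem}

\begin{prf}
Let $S$ consist of $S_0$ and the $O(q^2/t)$ pairs that lie inside $X_i$ for more than $t$ indices $i$. Let $T\supseteq S$ consist of $S_0$ and all pairs inside the sets $X_i$. Let $H$ be the set of points of $T$-degree greater than $D/8$. Since $|T|=O(q^2)$, we have $|H|\le q^2/t^2$.

Every nonempty subset of $H$ contains a point with at most $(1-\eps)q$ $S$-neighbors and at most $tq$ $T$-neighbors in the subset. If the subset has more than $tq$ points, take a point of least $T$-degree. Otherwise take one of least $S$-degree, using that minimum degree $\delta$ forces at least $\delta^2/2$ edges. Repeatedly remove such points and reverse the order. This defines a scheme, and the claim about extension is immediate. In the sampling process, every point has at most $tq$ earlier $T$-neighbors.

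Let $\beta_i(h)$ be the probability of at least two collisions inside $X_i$ when the symbols are independent with laws $u_{\ell(x)}$. We have $u_{\ell(x)}\le u_{h(x)}+u_0$ and $\E_h u_{h(x)}=u_0$. Hence $\E_h\beta_i(h)=O(q^{-2})$.

Reveal the free points one at a time, leaving for last the $\lceil q^{3/2}\rceil$ free points that lie in the fewest sets $X_i$. These last points meet $O(q^{3/2})$ sets. By \eqref{eq:spread}, the probability of two collisions inside one of those sets is $O(q^{-1/2})$. It therefore suffices to treat the points before them.

Call a symbol {\em dangerous} for the current point $x$ if it creates a new collision inside some $X_i$, after which $X_i$ has at least two. The {\em risk} of the step is the conditional probability of a dangerous symbol. Call the step {\em bad} if the process has failed by then, or some symbol $a$ has conditional probability greater than $\kappa u_{\ell(x)}(a)$, or the risk exceeds $1/2$.

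We claim that w.o.p.\ no step is bad. Lemma~\ref{lem:success} excludes failure. When $r\ge q^{3/2}$ free points remain, the number of unused copies of $a$ is hypergeometric with mean at most $r/(\eps q)$. This excludes the second possibility.

For the third, consider a dangerous symbol of positive probability. It is the symbol of an earlier point $y$ in a set $X_i\ni x$ that already has a collision, and $\{x,y\}\notin S$. At most $t^2q$ of the sets contain a pair $\{x,y\}\notin S$ with $y$ earlier than $x$. These sets span $O(t^2q)$ pairs. With $r=\lfloor q^{1/4}\rfloor$, \eqref{eq:forest} bounds the probability of more than $\sqrt q$ collisions among them by
\[
\binom{O(t^2q)}{r}\left(\frac{4\kappa^2D^2}{q}\right)^r\le\left(\frac{O(t^8)}{r}\right)^r,
\]
which is negligible. Each colliding pair is outside $S$ and so lies in at most $t$ sets. Thus w.o.p.\ the risk is at most $Mt\sqrt q\cdot2\kappa D/q=o(1)$. This proves the claim.

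With probability at least $1/2$ over $h$, we have $\sum_i\beta_i(h)=O(1)$ and bad steps are negligible given $h$. Fix such an $h$. Consider a modified process that conditions each step on a non-dangerous symbol. It stops before a bad step, or once the sum of the risks of its steps exceeds a constant $\Lambda$. Each of its steps chooses $a$ with probability at most $2\kappa u_{\ell(x)}(a)$. Its expected total risk is therefore at most $M(2\kappa)^M\sum_i\beta_i(h)=O(1)$. Choose $\Lambda$ to be twice this constant bound.

A stopped history is at most $4^{\Lambda+1}$ times as likely in the modified process as in the original one, because $(1-p)^{-1}\le4^p$ for $0\le p\le1/2$. So bad steps remain negligible. By Markov's inequality, the modified process finishes with probability at least $1/3$. The original process then avoids all dangerous symbols with probability at least $4^{-\Lambda-1}/3$.
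\end{prf}

\section{Connecting Dense Families}\label{sec:edge}

This section proves that a popular pair is the only obstruction to an edge between two dense families.

\begin{proposition}[From non-adjacency to a popular pair]\label{prop:key}
There is a constant $\gamma=\gamma(\eps)>0$ with the following property. Let $\Sigma'$ extend $\Sigma$. Let $\F,\G$ be sets of vertices of $G_{q,2}$ with $\mu_\Sigma(\F)\ge q^{-3}$ and $\mu_{\Sigma'}(\G)\ge q^{-3}$. If no edge joins $\F$ to $\G$, then some member of $\G$ collides on a pair that is $\gamma$-popular in $\F$ under $\mu_\Sigma$.
\end{proposition}

An edge is a bijective placement of the points in the cells. We will place a sparse set of points using Theorem~\ref{thm:spread}, and all other points by independent random bijections.

\subsection{Blocks and loads.}

Sample $(h,f)$ for $\Sigma$ and, independently, $(h',g)$ for $\Sigma'$. Primes mark objects that belong to $\Sigma'$. The {\em type} of a point $x\notin H\cup B\cup H'\cup B'$ is $\tau=(\ell(x),\ell'(x))$. Since $\Sigma'$ extends $\Sigma$, the type $00=(0,0)$ consists exactly of the $\Sigma'$-free points. Every other type $(i,j)$ has $j\ge1$.

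Let $V_0$ contain $H\cup B\cup H'\cup B'$ and all points whose type has fewer than $q^2/t^{20}$ members. From each remaining type $\tau$, move fewer than $t$ points to $V_0$, and split the rest into $t$ {\em classes} $U_{\tau,1},\dots,U_{\tau,t}$ of a common size $N_\tau$. These choices depend only on $h,h'$. We have $N_\tau\ge q^2/t^{22}$ and $N_{00}=\Theta(q^2/t)$, and there are at most $q^{0.01}$ classes.

The {\em blocks} are $U_s=\bigcup_\tau U_{\tau,s}$. For $A\subseteq[t]$, put $V_A=V_0\cup\bigcup_{s\in A}U_s$. The {\em load} of a set $X$ of points on a cell is
\[
\lambda_X(a,b)=\sum_{x\in X}u_{\ell(x)}(a)\,u_{\ell'(x)}(b).
\]
Let $\pi_0$ be the empirical distribution of $f$ on the $\Sigma$-free points, and $\pi'_0$ that of $g$ on the $\Sigma'$-free points. For $i\ge1$, put $\pi_i=\pi'_i=u_i$.

\begin{lem}[Typical maps]\label{lem:typical}
The following hold w.o.p.
\begin{itemize}
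\item[(T1)] On every cell, $\lambda_{V_0}=O(t^{-2})$ and $\lambda_{U_s}=O(1/t)$ for all $s$.
\item[(T2)] The maps $f,g$ are balanced, and $\pi_0(a),\pi'_0(a)=\Theta(1/q)$ for all $a$. On each class of type $\tau=(i,j)$, the map $f$ uses each $a$ a total of $N_\tau\pi_i(a)\pm q^{0.6}$ times, and $g$ uses each $b$ a total of $N_\tau\pi'_j(b)\pm q^{0.6}$ times.
\item[(T3)] The matrix $z(a,b)=\sum_{\tau=(i,j)\ne00}tN_\tau\pi_i(a)u_j(b)$ has all entries at most $1-\Omega(1)$. It is within Frobenius distance $O(q/t)$ of a matrix whose entries depend only on $a$.
\end{itemize}
\end{lem}

\begin{prf}
Use $u_{\ell(x)}\le u_{h(x)}+u_0$ and its primed version. For a fixed set $X$, this bounds $\lambda_X(a,b)$ by a sum of independent terms, each of size $O(D^2/q^2)$ and mean $4/q^2$. So w.o.p.\ $\lambda_X\le4|X|/q^2+q^{-1/2}$. Apply this to $H$, $H'$ and $\M$. It also applies to $B$, since $\ell=0$ on $B$ and $B$ is independent of $h'$. The same goes for $B'$. The other points of $V_0$ contribute $O(D^4/t^{20})$. All blocks have the same load, so each has load at most $\lambda_\M/t$. This proves (T1). Summing over cells gives $|V_0|=O(q^2/t^2)$.

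Property (T2) follows from Lemma~\ref{lem:success}. Indeed, the counts are binomial for nonzero labels and conditionally hypergeometric for label zero, and w.o.p.\ their means are $O(q)$.

For (T3), let $W$ be the set of points outside $H\cup B$ that are not $\Sigma'$-free. Put
\[
z^+(a,b)=\sum_{x\in W}\pi_{\ell(x)}(a)\,u_{h'(x)}(b),\qquad \zeta(a)=\frac1q\sum_{x\in W}\pi_{\ell(x)}(a).
\]
Since $h'$ is independent of $(h,f)$, w.o.p.\ $z^+(a,b)=\zeta(a)\pm q^{-1/2}$. W.o.p.\ the sum of $\pi_{\ell(x)}(a)$ over all $x\notin H\cup B$ is within $q^{0.6}$ of the number of these points with $f(x)=a$. That number is at most $q$. The $\Sigma'$-free points contribute $\Omega(q)$ to the sum, so $\zeta(a)\le1-\Omega(1)$. Finally, $z$ is obtained from $z^+$ by omitting the points of $V_0$. Thus $0\le z^+-z\le1$, and $\|z^+-z\|_F^2\le|V_0|$.
\end{prf}

Given $h,h'$, each condition in (T2) and (T3) involves only $f$ or only $g$. Call a map {\em typical} if it has positive probability and satisfies its conditions. By Markov's inequality, w.o.p.\ the pair $(h,h')$ is {\em good}, meaning that (T1) holds and both maps are typical w.o.p.\ given $h,h'$.

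Until the proof of Proposition~\ref{prop:key}, fix a good pair. Families named $\F$ are measured by $\mu=\mu_{\Sigma,h}$, and families named $\G$ by $\mu'=\mu_{\Sigma',h'}$.

\subsection{Placing a sparse set of points.}

Say that $\F,\G$ are {\em $(\alpha,\gamma)$-separated} if both have measure at least $q^{-\alpha}$ and no pair is $\gamma$-popular in both. To {\em trim $\F$ at level $\gamma$} is to delete its members that collide on a $\gamma$-popular pair of $\G$. Trimming $\G$ is defined symmetrically. For $\gamma\le1$, Lemma~\ref{lem:popular} shows that trimming removes at most half of the measure, provided the families are $(\alpha,\gamma/(2M(\alpha,\gamma)))$-separated.

A set of cells is {\em thin} if, for all $a$ and $i$, it has at most $\eta|I_i|$ cells in each of $\{a\}\times I_i$ and $I_i\times\{a\}$.

\begin{lem}[Sparse placement]\label{lem:sparse}
For every constant $\alpha$ there is a constant $\gamma^*(\alpha)\in(0,1)$ with the following property. Suppose that $\lambda_V=O(1/t)$ on every cell and that $\F,\G$ are $(\alpha,\gamma^*(\alpha))$-separated. Then for some $f\in\F$ and $g\in\G$, the map $x\mapsto(f(x),g(x))$ is injective on $V$ and sends $V$ onto a thin set.
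\end{lem}

\begin{prf}
Regard partial maps on $V$ as subsets of $V\times[q]$. For a family $\F$ of measure at least $q^{-\alpha}/2$, choose an inclusion-maximal partial map $f_0$ with
\[
\mu(f\supseteq f_0\mid\F)\ge\prod_{(x,a)\in f_0}\sqrt K\,u_{\ell(x)}(a)>0 .
\]
By \eqref{eq:spread}, $(\sqrt K/\kappa)^{|f_0|}\le2q^\alpha$. So $|f_0|\le r$ for a constant $r=r(\alpha)\ge1$. Condition on $f\in\F$ and $f\supseteq f_0$. By maximality, the random set $f|_V\setminus f_0$ satisfies the hypothesis of Theorem~\ref{thm:spread} with weights $\sqrt K u_{\ell(x)}(a)$.

Put $\gamma=1/(2r^2)$ and $\gamma^*(\alpha)=\gamma/(2M(\alpha,\gamma))$. Trim $\F$ at level $\gamma$, and then choose $f_0$ as above. No collision of $f_0$ is $\gamma$-popular in $\G$. Hence at least half of $\G$ avoids all these collisions. Choose $g_0$ in the same way for that part of $\G$. Then $f_0$ and $g_0$ have no common collision.

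Choose $P,Q\subseteq V\times[q]$ by including elements independently, with probabilities $p_{x,a}=Ku_{\ell(x)}(a)$ for $P$ and $p'_{x,b}=Ku_{\ell'(x)}(b)$ for $Q$. A {\em conflict} consists of points $x\ne y$ and a cell $(a,b)$ with $(x,a),(y,a)\in P$ and $(x,b),(y,b)\in Q$. Condition on the absence of conflicts. This event is decreasing, so by Harris's inequality no increasing event becomes more likely. We establish three properties of the conditioned law.

{\em (i) With probability at least $0.9-o(1)$, the set $P\cup f_0$ contains $f|_V$ for some $f\in\F$. The same holds for $Q\cup g_0$ and $\G$.}

Call $P$ {\em crowded} if $\sum_{y:(y,a)\in P}p'_{y,b}>1/(2K)$ for some cell $(a,b)$. Before conditioning, this sum has mean $K^2\lambda_V(a,b)=o(1/K)$ and independent terms of size at most $2KD/q$. Crowding is increasing, so it is negligible also after conditioning.

Let $P_0$ be uncrowded, with $(x,a)\notin P_0$. Given $P=P_0$, the law of $Q$ is a product law conditioned on a decreasing event. So the probability that adding $(x,a)$ creates a conflict is at most
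\[
\sum_b p'_{x,b}\sum_{y:(y,a)\in P_0}p'_{y,b}\le\frac12 .
\]
It follows that, given $P\setminus\{(x,a)\}=P_0$, the element $(x,a)$ lies in $P$ with probability at least $p_{x,a}/2$.

Now reveal $P$ one element at a time. By Doob's maximal inequality, w.o.p.\ the conditional probability of crowding stays below $1/2$. While it does, the next element $(x,a)$ is present with conditional probability at least $p_{x,a}/4$. We can therefore couple $P$ so that w.o.p.\ it contains a set with independent inclusion probabilities $p_{x,a}/4$. Since $\sqrt K/\log q\to\infty$, Theorem~\ref{thm:spread} gives (i).

{\em (ii) With probability $1-o(1)$, the sets $P\cup f_0$ and $Q\cup g_0$ have no conflict.}

A conflict must involve the set $X$ of at most $2r$ points in the domains of $f_0$ and $g_0$. Put $\bar p=p+1_{f_0}$ and $\bar p'=p'+1_{g_0}$. The probability of a conflict at $x,y$ is at most
\[
\Big(\sum_a\bar p_{x,a}\bar p_{y,a}\Big)\Big(\sum_b\bar p'_{x,b}\bar p'_{y,b}\Big).
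\]
The sum over $x\in X$ and $y\notin X$ is at most $2r(K+1)^2K^2\max\lambda_V=o(1)$. For $x,y\in X$, each factor is $O(K^2D/q)$, plus $1$ if the corresponding partial map collides on $\{x,y\}$. They do not both collide, so the product is $o(1)$.

{\em (iii) W.o.p.\ the cells $(a,b)$ with $(x,a)\in P$ and $(x,b)\in Q$ for some $x$ form a set that stays thin when any $2r$ cells are added.}

Fix $a$ and $i$. Before conditioning, the number of these cells in $\{a\}\times I_i$ is at most $\sum_x\xi_x$, where $\xi_x$ counts the $b\in I_i$ with $(x,a)\in P$ and $(x,b)\in Q$. The variables $\xi_x$ are independent, and w.o.p.\ all are at most $2K$. Their total mean is $K^2\sum_{b\in I_i}\lambda_V(a,b)=o(\eta|I_i|)$. Chernoff's bound for $\min(\xi_x,2K)$ shows that w.o.p.\ the sum is at most $\eta|I_i|/2$. Exceeding this bound is an increasing event. Columns are treated in the same way.

With positive probability all three events occur, and the maps given by (i) are as required.
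\end{prf}

\subsection{Placing the remaining points.}

We view a set $Z$ of cells also as a zero-one matrix. List its cells in uniformly random order. Let $\rho(Z)$ be the maximal correlation between the sequence of rows and the sequence of columns.

\begin{lem}[Correlation of rows and columns]\label{lem:corr}
Suppose that every nonempty row of $Z$ has at least $\delta_1$ cells and every nonempty column has at least $\delta_2$ cells, where $Z\ne\emptyset$ and $\delta_1,\delta_2\ge q^{0.95}$. Suppose also that any two nonempty rows have cells in a common column. Then
\[
\rho(Z)\le\frac{2\sigma_2(Z)}{\sqrt{\delta_1\delta_2}}+3q^{-0.1}.
\]
\end{lem}

\begin{prf}
Let $N=|Z|\ge q^{1.9}$ and $d=\lfloor q^{1.7}\rfloor$. We first prove the bound for the rows and columns of the first $d$ cells. Let $\varphi$ and $\psi$ be functions of these rows and columns, respectively, with mean zero and variance one. Reveal the cells one at a time, and let $\Delta_j\varphi,\Delta_j\psi$ be the martingale differences. Then $\E[\varphi\psi]=\sum_j\E[\Delta_j\varphi\,\Delta_j\psi]$. The law of the future rows depends only on the past rows. So $\Delta_j\varphi$ is a function of the rows alone, and likewise $\Delta_j\psi$ is a function of the columns.

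Suppose that no row or column has lost more than half its cells before step $j$, and let $Y$ be the remaining set. The maximal correlation between the row and column of a uniform cell of $Y$ is the second singular value of its degree-normalized matrix. This is at most
\[
\frac{2\sigma_2(Y)}{\sqrt{\delta_1\delta_2}}\le\frac{2(\sigma_2(Z)+\sqrt d)}{\sqrt{\delta_1\delta_2}} .
\]
Given all $d$ rows, the number of cells drawn from a fixed column is a sum of independent indicators with mean at most $d/\delta_1\le q^{0.75}$. So, uniformly in the rows, the event that some column loses half its cells is negligible. By Cauchy--Schwarz, this event contributes at most $q^{-\omega(1)}\|\Delta_j\varphi\|_2\|\Delta_j\psi\|_2$ at step $j$. The same holds with rows and columns exchanged. Summing over $j$ and using Cauchy--Schwarz proves the bound for $d$ cells.

Let $\Gamma_1,\Gamma_2\le\mathrm{Sym}(Z)$ be the subgroups that preserve every row and every column, respectively. Let $\Pi_1,\Pi_2$ be the corresponding averaging projections. Functions of an ordering of $Z$ form the regular representation. Hence $\rho(Z)$ is the largest norm of $\Pi_2\Pi_1$ in a nontrivial irreducible representation. These representations are indexed by partitions $\nu$ of $N$. If $\nu_1\ge N-d$, then by Young's rule the representation occurs among the mean-zero functions of $d$ distinct ordered cells. The bound above applies to it.

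Now let $\nu_1<N-d$. By Frobenius's formula (see~\cite{DS81}), the average of all transpositions acts as the scalar
\[
\frac{\sum_i\nu_i(\nu_i-2i+1)}{N(N-1)}\le\frac{\nu_1-1}{N-1}\le1-q^{-0.3}.
\]
Let $v$ be a unit vector fixed by $\Gamma_1$. Take $r=\lfloor q^{0.35}\rfloor$ independent uniform transpositions $\xi_1,\dots,\xi_r$. Each $(1+\xi_i)/2$ is an orthogonal projection, so
\[
\E\Big\|\prod_{i}\frac{1+\xi_i}{2}\,v\Big\|^2\le(1-q^{-0.3}/2)^r=q^{-\omega(1)}.
\]
With probability $1-O(r^2q/N)=1-o(1)$, the $2r$ cells involved lie in distinct rows. Fix such a choice for which the norm above is $q^{-\omega(1)}$. Since any two rows share a column, some $\theta\in\Gamma_1$ satisfies $\theta\xi_i\theta^{-1}\in\Gamma_2$ for all $i$. Therefore
\[
\Pi_2v=\Pi_2\prod_i\frac{1+\theta\xi_i\theta^{-1}}{2}\,v=\Pi_2\,\theta\prod_i\frac{1+\xi_i}{2}\,v
\]
has norm $q^{-\omega(1)}$.
\end{prf}

\begin{lem}[Dividing the unused cells]\label{lem:divide}
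Let $A\subseteq[t]$ with $|A|=O(1)$. Suppose that typical maps $f,g$ place $V_A$ injectively onto a thin set $Z_0$. Then the other cells can be partitioned into sets $Z_{\tau,s}$, $s\notin A$, with $\rho(Z_{\tau,s})=O(\eta)$, such that $Z_{\tau,s}$ has exactly $|U_{\tau,s}\cap f^{-1}(a)|$ cells in row $a$ and $|U_{\tau,s}\cap g^{-1}(b)|$ cells in column $b$.
\end{lem}

\begin{prf}
Call the required counts {\em targets}. Since $f,g$ are balanced, the targets in each row or column sum to its number of unused cells. For $\tau=(i,j)$, put
\[
w_\tau=\frac{N_\tau}{|I_i||I_j|}\ge t^{-22},\qquad \delta_\tau=w_\tau\sqrt{|I_i||I_j|}\ge q^{0.97}.
\]
We find a fractional solution, round it, and correct the counts.

{\em Fractional solution.} Let $\tau=(i,j)\ne00$. The matrix $N_\tau\pi_i(a)u_j(b)$ has entries $\Theta(w_\tau)$ on $I_i\times I_j$. Set its entries on $Z_0$ to zero, and rescale by $1+O(\eta)$ to restore its total. Let $e(a)$ be the original sum of row $a$ minus the present sum. Then $\sum_ae(a)=0$ and $|e(a)|=O(\eta w_\tau|I_j|)$.

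Let $u_{aa'}$ be the uniform distribution on the $b\in I_j$ with $(a,b),(a',b)\notin Z_0$. To the entry $(a,b)\in I_i\times I_j$, add
\[
\frac1{|I_i|}\sum_{a'\in I_i}(e(a)-e(a'))\,u_{aa'}(b)=O(\eta w_\tau).
\]
This restores the row sums. By antisymmetry, it preserves the column sums. Restore those in the same way. The resulting matrix $y_\tau$ vanishes on $Z_0$ and has the original row and column sums. Elsewhere it equals $(1+O(\eta))N_\tau\pi_i(a)u_j(b)$.

Let $t'=t-|A|$. Define $y_{00}=1/t'-\sum_{\tau\ne00}y_\tau$ outside $Z_0$, and $y_{00}=0$ on $Z_0$. Outside $Z_0$ we have $y_{00}=1/t'-z/t+O(\eta/t)$, which is $\Theta(w_{00})$ by (T3). By (T2), all row and column sums of every $y_\tau$ are within $q^{0.61}$ of the corresponding targets.

The operator norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. By thinness, $y_\tau$ is therefore within norm $O(\eta\delta_\tau)$ of $N_\tau\pi_i(a)u_j(b)$ when $\tau\ne00$. Likewise, $y_{00}$ is within $O(\eta\delta_{00})$ of $1/t'-z/t$. By (T3), the latter is within $O(q/t^2)=O(\eta\delta_{00})$ of a matrix of rank at most one. Hence
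\begin{equation}\label{eq:rank}
\sigma_2(y_\tau)=O(\eta\delta_\tau)\qquad\text{for all }\tau.
\end{equation}

{\em Rounding.} Independently put each unused cell $(a,b)$ in one part, choosing $Z_{\tau,s}$ with probability $y_\tau(a,b)$. Fix one part $Z_*$ of type $00$. W.o.p., every part $Z$ of type $\tau=(i,j)$ has the following properties.
\begin{itemize}
\item Its row and column counts are within $q^{0.62}$ of their targets.
\item For $b\in I_j$, both $Z$ and $Z_*$ have at least $q^{0.9}$ cells in $I_i\times\{b\}$.
\item For distinct $a,a'\in I_i$ and each $Z'\in\{Z,Z_*\}$, at least $q^{0.9}$ columns $b$ satisfy $(a,b)\in Z$ and $(a',b)\in Z'$.
\item $\|Z-y_\tau\|\le q^{0.6}$.
\end{itemize}
The counts in the second and third items have mean $\Omega(qt^{-47})$. The last item follows from Hoeffding's inequality for $v^{\top}(Z-y_\tau)v'$ and a union bound over a $1/4$-net of the unit sphere, of size at most $9^q$. Fix such a partition.

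{\em Correction.} First correct the column counts of each $Z\ne Z_*$ by moving single cells of $I_i\times I_j$ between $Z$ and $Z_*$. This takes at most $q^{0.63}$ moves per column in total. At any time, at most $q^{0.88}$ rows have been used $q^{0.75}$ times or more. By the second item, we can always avoid these rows. Now every part has the right size, and its row counts are off by at most $2q^{0.75}$.

If $Z\ne Z_*$ has a surplus in row $a$, it has a deficit in some row $a'$. Exchange cells $(a,b)\in Z$ and $(a',b)\in Z_*$ between the two parts. This preserves all column counts. Over both phases, each row is changed at most $q^{0.77}$ times, so the third item always supplies a column $b$. Once all other parts meet their targets, so does $Z_*$.

At most $q^{1.77}$ cells have moved, so \eqref{eq:rank} gives $\sigma_2(Z)\le O(\eta\delta_\tau)+q^{0.6}+q^{0.885}=O(\eta\delta_\tau)$. The nonempty rows of $Z$ have $\Theta(N_\tau/|I_i|)$ cells, and its nonempty columns have $\Theta(N_\tau/|I_j|)$ cells. Any two of these rows still share a column. Lemma~\ref{lem:corr} gives $\rho(Z)=O(\eta)$.
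\end{prf}

The next lemma uses the standard tensorization of maximal correlation through the Efron--Stein decomposition; see~\cite{W75,Mo10}.

\begin{lem}[Independent blocks]\label{lem:product}
Let $(X_s,Y_s)$, $s\in[t']$, be independent pairs of finite random variables, where $t/2\le t'\le t$. Suppose that each pair has maximal correlation at most $\rho=K^4/t$. Let $\varphi(X)$ and $\psi(Y)$ have mean $1$ and values in $[0,q^6]$. If $\E[\varphi\mid X_J]\le4R$ and $\E[\psi\mid Y_J]\le4R$ whenever $|J|\le d_0$, then $\E[\varphi\psi]=1+o(1)$.
\end{lem}

\begin{prf}
Write $\varphi=\sum_J\varphi_J$, where $\varphi_J$ depends only on $X_J$ and has mean zero in each of these coordinates. Decompose $\psi$ similarly. Components with different index sets are orthogonal. The operator $\E[\,\cdot\mid X]$ is a tensor product, so $|\E[\varphi_J\psi_J]|\le\rho^{|J|}\|\varphi_J\|_2\|\psi_J\|_2$. The empty set contributes $1$. The sets with $|J|>d_0$ contribute at most $\rho^{d_0}q^6=o(1)$.

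Let $1\le d\le d_0$. The law with density $\varphi$ has relative entropy at most $6\ln q$ with respect to the product law of $X$. The relative entropies of its marginals on disjoint sets sum to at most this amount. So their average over sets of size $d$ is $O(\log q/t)$. For $|J|=d$,
\[
\|\varphi_J\|_2^2\le\big\|\E[\varphi\mid X_J]-1\big\|_2^2\le4R\,\big\|\E[\varphi\mid X_J]-1\big\|_1 .
\]
By Pinsker's inequality, $\sum_{|J|=d}\|\varphi_J\|_2^2=O(t^{d-1/4}\sqrt{\log q})$. The same holds for $\psi$. Sets of size $d$ thus contribute $O(K^{4d_0}t^{-1/4}\sqrt{\log q})$. This is $o(1)$, since $K^{4d_0}=t^{1/5}$.
\end{prf}

\subsection{Combining the two placements.}

\begin{lem}[Separated families are adjacent]\label{lem:fixed}
There is a constant $\bar\gamma>0$ such that, for every good $(h,h')$, any $(4,\bar\gamma)$-separated families $\F,\G$ contain adjacent vertices $f\in\F$ and $g\in\G$.
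\end{lem}

\begin{prf}
For $A\subseteq[t]$, two maps lie in the same {\em $A$-fiber} if they agree on $V_A$ and use each symbol equally often on each class. Both $\mu$ and $\mu'$ are invariant under permutations of a class, so they are uniform on each fiber. Let $\Phi_A(\F)$ be $\mu(\F)$ divided by the total measure of the $A$-fibers that meet $\F$. Define $\Phi_A(\G)$ similarly. We have $\mu(\F)\le\Phi_A(\F)\le1$, and $\Phi_A(\F)$ does not decrease when $A$ grows.

Call $f\in\F$ {\em heavy} if, for some $J$ with $|J|\le d_0$, the density of $\F$ in the $(A\cup J)$-fiber of $f$ exceeds $R\,\Phi_A(\F)$. Call $\F$ {\em $A$-regular} if its heavy members carry at most half its measure.

Put $L=50000$ and $\alpha_i=5+11i$. Define constants backwards by
\[
\gamma_L=\frac{\gamma^*(\alpha_L+1)}8,\qquad \gamma_i=\frac{\gamma_{i+1}}{2M(\alpha_i,\gamma_{i+1})},\qquad \bar\gamma=\frac{\gamma_0}{2}.
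\]
Discard all atypical maps. The families are now $(\alpha_0,\gamma_0)$-separated. Start with $A=\emptyset$.

In round $i\ge0$ we have $(\alpha_i,\gamma_i)$-separated families $\F,\G$. Trim each against the other at level $\gamma_{i+1}$, obtaining $\F_1,\G_1$. If both are $A$-regular, stop. Otherwise suppose that $\F_1$ is not; the other case is symmetric. Some single set $J$ witnesses heaviness for at least a $\frac12(t+1)^{-d_0}$ fraction of $\F_1$. Let $\F^*$ consist of all members for which it does. Then
\[
\mu(\F^*)\ge q^{-11}\mu(\F),\qquad \Phi_{A\cup J}(\F^*)\ge R\,\Phi_A(\F_1)\ge\tfrac R2\,\Phi_A(\F).
\]
Continue with $\F^*$, the untrimmed family $\G$, and the set $A\cup J$. Because of the trimming, these families are $(\alpha_{i+1},\gamma_{i+1})$-separated.

The product $\Phi_A(\F)\Phi_A(\G)$ starts at $q^{-10}$ or more. Each completed round multiplies it by at least $R/2>q^{1/5000}$. So we stop in some round $i<L$, with $|A|\le Ld_0$.

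At that point, let $\Phi=\Phi_A(\F_1)\ge q^{-5}/2$. Delete the heavy members of $\F_1$. Then delete every $A$-fiber in which the remaining family has density less than $\Phi/4$. The second deletion costs at most $\mu(\F_1)/4$. Call the result $\F_2$, and obtain $\G_2$ in the same way. Each retains at least one eighth of the measure at the start of the round. So they are $(\alpha_L+1,\gamma^*(\alpha_L+1))$-separated.

By (T1), $\lambda_{V_A}=O(1/t)$. Lemma~\ref{lem:sparse} gives $f\in\F_2$ and $g\in\G_2$ that place $V_A$ injectively onto a thin set. Keep this placement and apply Lemma~\ref{lem:divide}. For $s\notin A$, place each class $U_{\tau,s}$ onto $Z_{\tau,s}$ by an independent uniform bijection. The result is a random edge $(\tilde f,\tilde g)$ of $G_{q,2}$. Its endpoints are uniform on the $A$-fibers of $f$ and $g$.

Let $X_s=\tilde f|_{U_s}$ and $Y_s=\tilde g|_{U_s}$ for $s\notin A$. The maximal correlation of a product of independent pairs is the largest of their maximal correlations. So each $(X_s,Y_s)$ has maximal correlation $O(\eta)\le K^4/t$. Let $\varphi,\psi$ be the indicators of $\tilde f\in\F_2$ and $\tilde g\in\G_2$, scaled to have mean $1$. Then $\varphi\le4/\Phi\le q^6$. As $\F_2$ contains no heavy member of $\F_1$, we have $\E[\varphi\mid X_J]\le R\Phi/(\Phi/4)=4R$ for $|J|\le d_0$. The same bounds hold for $\psi$. Lemma~\ref{lem:product} gives $\E[\varphi\psi]>0$, so some edge joins $\F_2$ to $\G_2$.
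\end{prf}

\begin{prf}[Proof of Proposition~\ref{prop:key}]
Draw $h$ from its law conditioned on $f\in\F$. Independently, draw $h'$ from its law conditioned on $g\in\G$. This multiplies probabilities by at most $q^6$, so $(h,h')$ is still good w.o.p. The event $\mu_{\Sigma,h}(\F)<q^{-4}$ has probability at most $1/q$, and similarly for $\G$. We can therefore fix $h'$ with $\mu_{\Sigma',h'}(\G)\ge q^{-4}$ such that, with probability at least $1/2$ over $h$, the pair $(h,h')$ is good and $\mu_{\Sigma,h}(\F)\ge q^{-4}$.

At most $M=M(4,\bar\gamma)$ pairs are $\bar\gamma$-popular in $\G$ under $\mu_{\Sigma',h'}$. For each $h$ as above, Lemma~\ref{lem:fixed} shows that one of them is $\bar\gamma$-popular in $\F$ under $\mu_{\Sigma,h}$. Averaging over $h$, one of them is $\bar\gamma/(2M)$-popular in $\F$ under $\mu_\Sigma$. Take $\gamma=\bar\gamma/(2M)$.
\end{prf}

\section{The Gap for Erasure and Error Correcting Codes}\label{sec:main}

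\begin{prf}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:upper} and the fact that $[x]_{pp}=(1+o(1))x$, it suffices to prove the lower bound on $\chi(G_{q,2})$. Fix $\eps$ and let $q$ be large. Suppose that $G_{q,2}$ has a proper coloring with $m\le(\frac12-2\eps)q^2$ colors. Take $\gamma$ from Proposition~\ref{prop:key} and let $M=M(3,\gamma)$.

We maintain a set $S_0$ of pairs and, for each color $i$, a set $X_i$ of at most $4M$ points. All these sets start empty and only grow. Each color will add at most one pair to $S_0$.

In each round, let $\Sigma$ be the scheme that Lemma~\ref{lem:double} assigns to the current sets. It extends the schemes of all earlier rounds. Consider the vertices with no collision in $S_0$ and at most one collision inside every $X_i$. They have $\mu_\Sigma$-measure $\Omega(1)$. Group them by their color $i$ and by their set of collisions inside $X_i$. There are $O(q^2)$ groups, so some group $\G$ has measure at least $q^{-3}$. We say that the round {\em visits} its color $i$. Let $\mathcal P$ be the set of pairs that are $\gamma$-popular in $\G$ under $\mu_\Sigma$. Then $|\mathcal P|\le M$.

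On the first visit to $i$, record $\mathcal P_i^1=\mathcal P$ and add the points of these pairs to $X_i$.

On the second visit, record $\mathcal P_i^2=\mathcal P$. The members of $\G$ all have the same set of collisions inside $X_i$, of size at most one. Hence $|\mathcal P_i^1\cap\mathcal P_i^2|\le1$. Add this intersection to $S_0$, and add the points of the pairs in $\mathcal P_i^2$ to $X_i$.

Suppose that there is a third visit. The current group $\G$ and the two earlier groups have the same color, so no edge joins them. By Proposition~\ref{prop:key}, some member of $\G$ collides on a pair of $\mathcal P_i^1$, and some member collides on a pair of $\mathcal P_i^2$. Both pairs lie inside $X_i$, so they are equal. This pair belongs to $S_0$, contrary to the choice of $\G$.

Thus no color is visited three times. Yet another round can always be performed, and $2m+1$ rounds force a third visit. This contradiction shows that $\chi(G_{q,2})>(\frac12-2\eps)q^2$ for all large $q$. Since $\eps$ was arbitrary, the theorem follows.
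\end{prf}

We finally strengthen the separation between $3$ and $5$ in Corollary~4 of~\cite{GLS21}.

\begin{corollary}[The largest advantage of non-linear codes for $k=2$]
(a) For every $q\ge2$, the maximum of $p_{2,lin}(G)$ over all hypergraphs with $p_2(G)\le q$ is $[\binom{q+1}{2}-1]_{pp}$. The same holds for $q_{2,lin}$ and $q_2$.

(b) The maximum of $q_{2,lin}(G)$ over all graphs with $q_2(G)\le q$ is $(\frac12+o(1))q^2$.

(c) For every $q\ge2$ there are an integer $N$ and an $\frac{N-2}{2}$-uniform hypergraph $G$ on $N$ vertices such that $p_2(G)\le q$ and, as $q\to\infty$, $p_{2,lin}(G)=(\frac12+o(1))q^2$.
\end{corollary}

\begin{prf}
The upper bounds follow from Proposition~\ref{prop:upper}, together with Theorem~\ref{thm:GLS}(a) in the case of errors. For the lower bound in (a), use Proposition~\ref{prop:easy} and Theorem~\ref{thm:GLS}(b). For (b), use Theorem~\ref{thm:main}. For (c), apply Theorem~\ref{thm:GLS}(b) to $G_{q,2}$. If this graph has $n$ vertices, then $N=2n-2$ and every error set has size $n-2$.
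\end{prf}

\end{document}
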